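# The cost of imbalance for network-independent stationary linear methods with row-stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth, strongly-convex optimization by $n$ agents that communicate through a row-stochastic matrix with Perron vector $\boldsymbol\pi$. Xi, Mai, Xin, Abed, and Khan obtain linear convergence by learning $\boldsymbol\pi$, with a step-size tuned to the network. We bound the cost of dropping this tuning. We consider time-invariant linear methods that know $\boldsymbol\pi$ exactly, know nothing else about the weights, and are stable on every network with that Perron vector. Memory and message length are unrestricted. Let $\kappa\ge2$ be the condition number and $1-\sigma$ the spectral gap. If agents of equal Perron weight use equal coefficients, the optimal worst-case number of rounds per digit on suitably large networks is $\Theta(K/(1-\sigma))$, where $K=1+(\kappa-1)/(n\pi_{\min})$. For a fixed $n$, this cost can be arbitrarily large even on matrices that mix in one step. On such matrices, agent-specific coefficients reduce it to $O(\kappa n)$, but in the worst case not below $n^{1/6-o(1)}$.

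## I. Introduction

A network of agents wishes to minimize $\sum_{i=1}^nf_i(\mathbf x)$, where $f_i$ is private to agent $i$. Under broadcast communication the natural weight matrix is row-stochastic. Repeated averaging then weights the agents by its Perron vector $\boldsymbol\pi$, rather than equally. Building on [2], Xi *et al.* [1] use identifiers to learn $\boldsymbol\pi$, divide the $i$th gradient by the estimate of $\pi_i$, and prove linear convergence. They point out that their admissible step-size depends on network parameters that an agent does not have.

Later row-stochastic methods, such as FROST [3] and FRSD [4], also have network-dependent parameter conditions. For nonconvex problems, Liang *et al.* [5] prove a lower bound that is logarithmic in $\pi_{\max}/\pi_{\min}$. They nearly match it by choosing the number of gossip steps from the spectral gap. Imbalance is thus cheap for a tuned method. Tuning can be avoided on undirected graphs [6] and, in continuous time, on balanced digraphs [7].

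We show that imbalance is expensive for stationary linear methods that are not tuned, even when $\boldsymbol\pi$ is known exactly. Call a method *label-free* if agents of equal Perron weight use equal coefficients. This is the situation in [1], where identifiers serve only to find $\boldsymbol\pi$. For the class defined in Section II, we prove the following.

- Label-free methods pay a worst-case factor $1/(n\pi_{\min})$, which can be exponential in $n$. An explicit algorithm matches this bound.
- Singling out one agent replaces this factor by $O(n\log(1/\pi_{\min}))$.
- Whatever use is made of identifiers, a factor polynomial in $n$ remains in the worst case.

The contribution is the dependence on $\boldsymbol\pi$ and on identifiers. It is already present at condition number two and spectral gap one.

Several tools are borrowed. Turning an uncertain curvature into a bounded analytic function is Tannenbaum's gain-margin technique [8]; see [9] for frequency-domain lower bounds in distributed optimization. Symmetrization and interpolation at reciprocals of integers come from quantum query complexity [10], [11]. Our first algorithm adapts the dual-free updates of [12], [13] to row-stochastic matrices, and is related to [14]. The second combines the delay-tolerant averaging of gradient steps in [15] with the cycle formula for stationary distributions.

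Section II gives the model and the algorithms, and Section III states the results. Sections IV and V prove the lower and upper bounds. Section VI gives examples, and Section VII concludes.

**Notation:** The spectral radius is $\rho(\cdot)$. The Perron vector satisfies $\boldsymbol\pi^\top A=\boldsymbol\pi^\top$ and $\boldsymbol\pi^\top\mathbf 1=1$. We write $\boldsymbol\pi(\mathcal S)=\sum_{i\in\mathcal S}\pi_i$ and $\|\mathbf e\|_{\boldsymbol\pi}^2=\sum_i\pi_i\|\mathbf e_i\|^2$. A plain $\pi$ is the usual constant, and $\mathrm i=\sqrt{-1}$.

## II. Problem, Assumptions, and Algorithms

The agents seek the solution $\mathbf x^*$ of
$$\text{P1}:\quad\min_{\mathbf x\in\mathbb R^p}\ \sum_{i=1}^nf_i(\mathbf x).$$

**Assumption 1.** The matrix $A=\{a_{ij}\}$ is row-stochastic and irreducible, with positive diagonal, and $n\ge2$.

**Assumption 2.** Each $f_i$ is $s$-strongly-convex with $l$-Lipschitz gradient, and $\kappa=l/s>1$.

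Define
$$\sigma=\|A-\mathbf 1\boldsymbol\pi^\top\|_{\boldsymbol\pi},\qquad K=1+\frac{\kappa-1}{n\pi_{\min}}.$$
Assumption 1 and the equality case of Jensen's inequality give $\sigma<1$.

### A. The class of methods

The lower bounds need only $p=1$. In a *stationary linear method*, agent $i$ keeps a register $\boldsymbol\xi_i$ of any finite dimension, initially zero. Its estimate is $x_i=\mathbf v_i^\top\boldsymbol\xi_i$. An iteration consists of one gradient evaluation and $R\ge1$ communication rounds:
$$\boldsymbol\xi_i\leftarrow\boldsymbol\xi_i+\mathbf u_i\nabla f_i(x_i),$$
$$\boldsymbol\xi_i\leftarrow P_{m,i}\boldsymbol\xi_i+Q_{m,i}\sum_ja_{ij}U_{m,j}\boldsymbol\xi_j,\qquad m=1,\dots,R.$$
The coefficients are real and the same in every iteration. They may depend arbitrarily on $i,n,s,l$, and $\boldsymbol\pi$, but not otherwise on $A$. The method is *label-free* if agents $i$ and $j$ have the same coefficients whenever $\pi_i=\pi_j$.

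For example, replace the eigenvector estimate in [1] by its limit. The result is label-free, with a register holding $x_i$, $z_i-\nabla f_i(x_i)/\pi_i$, and a scratch entry for the gradient.

A *quadratic instance* has $f_i(x)=h_ix^2/2-c_ix$ with $h_i\in[s,l]$. The iteration is then affine, with linear part
$$M(A,\mathbf h)=J(A)\big(I+\operatorname{diag}(h_i\mathbf u_i\mathbf v_i^\top)\big).\tag{1}$$
Here $J(A)$ is the product of the $R$ rounds, a polynomial of degree at most $R$ in the entries of $A$.

We call the method *network-independent* for $\boldsymbol\pi$ if $\rho(M(A,\mathbf h))\le1$ for all $\mathbf h\in[s,l]^n$ and all positive row-stochastic $A$ with Perron vector $\boldsymbol\pi$. This asks only that no internal error grow exponentially.

Let $\mu(A)$ be the supremum of $\limsup_k\|\mathbf x_k-x^*\mathbf 1\|^{1/k}$ over quadratic instances. The *time constant* is $T(A)=1/(1-\mu(A))$, with $T(A)=\infty$ if $\mu(A)\ge1$. Thus $RT(A)$ measures rounds per digit of accuracy.

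### B. Two algorithms

**Algorithm 1 (label-free).** Put $\beta_i=(\kappa-1)/(n\pi_i)$ and $\mathbf w_{0,i}=\mathbf 0$. Agent $i$ computes
$$\begin{aligned}
\mathbf z_{k,i}&=\mathbf w_{k,i}-\frac{\nabla f_i(\mathbf x_{k,i})-s\mathbf x_{k,i}}{ns\pi_i},\\
\mathbf x_{k+1,i}&=\frac{\beta_i\mathbf x_{k,i}+\sum_ja_{ij}\mathbf z_{k,j}}{1+\beta_i},\\
\mathbf w_{k+1,i}&=\mathbf w_{k,i}+\sum_ja_{ij}\mathbf z_{k,j}-\mathbf z_{k,i}.
\end{aligned}$$

**Algorithm 2 (one leader).** Fix an agent $o$, and put $\Gamma_i(\mathbf x)=\mathbf x-\frac2{l+s}\nabla f_i(\mathbf x)$. Agent $i$ computes
$$\mathbf z_{k+1,i}=\sum_{j\ne o}a_{ij}\mathbf z_{k,j}+\frac{\Gamma_i(\mathbf x_{k,i})}{n\pi_i},\qquad
\mathbf x_{k+1,i}=\begin{cases}\sum_ja_{ij}\mathbf x_{k,j},&i\ne o,\\ \pi_o\mathbf z_{k+1,o},&i=o.\end{cases}$$
The leader implements the restricted sum by broadcasting zero in place of $\mathbf z_{k,o}$.

Both are stationary linear methods with $R=1$.

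## III. Main Results

The first result concerns a set $\mathcal L$ of agents to which the others give little weight.

**Theorem 1.** *Let $A$ satisfy Assumption 1. Split the agents into $\mathcal L$ and $\mathcal H$, with $|\mathcal L|=\theta n$ and $0<\theta<1$. Suppose that $\boldsymbol\pi$ is constant on each part, every agent of $\mathcal H$ gives total weight $a$ to $\mathcal L$, and every agent of $\mathcal L$ gives total weight $b$ to $\mathcal H$. Put*
$$\nu=\theta(\kappa-1),\qquad D=\frac\nu{2+\nu}-\frac\nu{2\kappa-\nu}>0.$$
*Let $q\ge3$ and $C\ge32/D$ be integers such that $q$ divides $|\mathcal L|$ and $Cq$ divides $|\mathcal H|$. Then every label-free, network-independent stationary linear method satisfies*
$$RT(A)\ge\frac D{16}(Ca)^{-q/(q+2)}.$$

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $K\ge\kappa$, $\sigma\in[0,1)$, and an integer $q\ge3$ be given, and let $n$ be a multiple of $800q\lceil\kappa\rceil$. There is a matrix $A=\sigma I+(1-\sigma)\mathbf 1\boldsymbol\pi^\top$ with these values of $K$ and $\sigma$ on which every method in Theorem 1 satisfies*
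$$RT(A)\ge c\left(\frac K{1-\sigma}\right)^{q/(q+2)}.$$
*If $q\ge2\log_2\frac K{1-\sigma}$, the right side is at least $\frac c2\frac K{1-\sigma}$.*

*Proof.* Take $\theta=1/\lceil\kappa\rceil$. Then $\frac13\le\nu\le\min\{1,\frac{\kappa-1}2\}$, so
$$D=\frac\nu{2+\nu}\left(1-\frac{2+\nu}{2\kappa-\nu}\right)\ge\frac17\left(1-\frac{\kappa+3}{3\kappa+1}\right)\ge\frac2{49}.$$
Hence $C=800$ is admissible. Give each agent of $\mathcal L$ the weight $\frac{\kappa-1}{n(K-1)}\le\frac1n$, and divide the remainder equally over $\mathcal H$. Then $a=(1-\sigma)\nu/(K-1)\le2(1-\sigma)/K$. Apply Theorem 1. ∎

Ties in $\boldsymbol\pi$ matter here, since distinct Perron weights could serve as labels. The next bound places no symmetry condition on the method.

**Theorem 2.** *Let $\kappa\ge2$ and $n=2N\ge4$. Let $\boldsymbol\pi$ have $N$ entries $\frac1{N+1}$ and $N$ entries $\frac1{N(N+1)}$. Every network-independent stationary linear method satisfies*
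$$RT(\mathbf 1\boldsymbol\pi^\top)\ge c\,\frac{n^{1/6}}{(\ln n)^{4/3}},$$
*where $c>0$ is an absolute constant.*

The upper bounds hold for every $p$ and are not restricted to quadratics.

**Theorem 3.** *Let Assumptions 1 and 2 hold. From any $\mathbf x_0$, Algorithm 1 satisfies*
$$\|\mathbf x_{k,i}-\mathbf x^*\|=O(\gamma^k),\qquad\gamma=\sqrt{1-\frac{1-\sigma^2}K}.$$
*It is network-independent, and $T(A)\le2K/(1-\sigma)$. If $\pi_i$ is replaced at iteration $k$ by the estimate $[A^k]_{ii}$ used in [1], the error is $O((\gamma+\varepsilon)^k)$ for every $\varepsilon>0$.*

Let $\widehat A$ be the time reversal of $A$, with $\widehat a_{ij}=\pi_ja_{ji}/\pi_i$. Let $H$ be the largest expected hitting time of $o$, over all starting agents and both chains $A$ and $\widehat A$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. From any initial state, Algorithm 2 converges to $\mathbf x^*$ with error*
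$$O\left(\left(1-\frac2{3(\kappa+1)H}\right)^k\right).$$
*It is network-independent. If $\pi_o=\pi_{\max}$, then $H\le2n\lceil\ln(2/\pi_{\min})/(1-\sigma)\rceil$, and $H\le n$ when $A=\mathbf 1\boldsymbol\pi^\top$.*

## IV. Proofs of Theorems 1 and 2

A fast method must react quickly to the curvature of the agents in $\mathcal L$. Another network with the same Perron vector can attach all of $\mathcal L$ to a small part of $\mathcal H$, which magnifies this reaction. Stability on that network limits the speed on the original one.

### A. Auxiliary Relations

Let
$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big),\qquad\varphi(z)=\frac z{1+\sqrt{1-z^2}}.$$
With the principal root, $\varphi$ is analytic on $\Omega$, $|\varphi|<1$, $\varphi(0)=0$, and $\varphi'\ge1/2$ on $[0,1)$.

**Lemma 1.** *Let $M_t=M+t\mathbf u\mathbf v^\top$ for $t\in[-1,1]$, and consider the rational function $F(w)=-w\mathbf v^\top(I-wM)^{-1}\mathbf u$.*

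*(a) If $\rho(M_t)\le1/w_0$ for all $t$, then $F$ maps $|w|<w_0$ analytically into $\Omega$.*

*(b) Let $\boldsymbol\xi_{k+1}=M_t\boldsymbol\xi_k-\mathbf u$ and $\boldsymbol\xi_0=\mathbf 0$. Suppose that, for every $t$, the output $x_k=\mathbf v^\top\boldsymbol\xi_k$ converges with asymptotic rate at most $1-1/T$. Then $F$ maps $|w|<1+1/T$ analytically into $\Omega$, and $F(1)$ is the limit for $t=0$.*

*Proof.* We have $F(w)\in\Omega$ exactly when $1+tF(w)\ne0$ for all $t\in[-1,1]$. Part (a) follows from
$$\det(I-wM_t)=\det(I-wM)\,(1+tF(w)).$$
In (b), the series $F_t(w)=\sum_{k\ge1}(x_k-x_{k-1})w^k$ converges on the stated disc, and $F_t(1)=\lim_k x_k$. Near zero it equals $-w\mathbf v^\top(I-wM_t)^{-1}\mathbf u$. Hence $F_0=F$, and the Sherman–Morrison formula gives $F_t(1+tF)=F$. This identity extends to the whole disc. A zero of $1+tF$ would then be a zero of $F$, which is impossible. ∎

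We apply Lemma 1 by giving one agent, or one class of agents, the *probe objective*
$$f(x)=\frac12\left(\frac{l+s}2+t\,\frac{l-s}2\right)x^2-\frac{l-s}2x,\tag{2}$$
and giving the others no linear term. For a single probe, the iteration has the form in Lemma 1(b), where $\mathbf v$ reads the probe's estimate. We write $\Phi=\varphi\circ F$.

Let $\mathcal P_q$ be the convex hull of the $q$th roots of unity. It contains the disc of radius $\cos(\pi/q)\ge1/2$. The next lemma is an estimate of Bernstein–Walsh type.

**Lemma 2.** *Let $G(\lambda)$ be a matrix polynomial of degree at most $R$, with $\rho(G(\lambda))\le1$ on $\mathcal P_q$, $q\ge3$. For $\varepsilon>0$, we have $\rho(G(1+\varepsilon))\le1/w_0$, where $w_0\in(0,1)$ depends only on $q,R,\varepsilon$ and satisfies*
$$1-w_0\le2R\varepsilon^{q/(q+2)}.$$

*Proof.* For $0<|\zeta|\le1$, define
$$\lambda(\zeta)=1+\zeta^{-1}\left(\frac{1-\zeta}2\right)^{1+2/q}.$$
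Write a point of the unit circle as $\zeta=-e^{2\mathrm i\psi}$ with $|\psi|\le\pi/2$, and put $\chi=(1-2/q)\psi$. Then
$$\lambda(\zeta)=1-(\cos\psi)^{1+2/q}e^{-\mathrm i\chi}.$$
This lies on the segment from $1$ to $1-e^{-\mathrm i\chi}\cos\chi$. The latter point has modulus $|\sin\chi|\le\cos(\pi/q)$, so $\lambda(\zeta)\in\mathcal P_q$.

The matrix $X(\zeta)=\zeta^RG(\lambda(\zeta))$ is analytic in the unit disc and continuous on its closure. On the circle, $|\operatorname{tr}X^k|$ is at most the dimension of $X$, for every $k$. The maximum principle gives the same bound inside, so $\rho(X)\le1$ there.

Choose $\zeta_0\in(0,1)$ with $\lambda(\zeta_0)=1+\varepsilon$. Then $1-\zeta_0\le2\varepsilon^{q/(q+2)}$, and $w_0=\zeta_0^R$ has the required properties. ∎

In the setting of Theorem 1, order the classes as $(\mathcal L,\mathcal H)$ and define
$$B(\tau)=\begin{bmatrix}1-b&b\\ \tau a&1-a\end{bmatrix}.$$
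The matrix $A$ acts as $B(1)$ on vectors that are constant on each class.

**Lemma 3.** *Let $\lambda\in\mathcal P_q$ and $\tau\in\mathbb C$ with $|\tau|\le C/2$. There are a positive row-stochastic $A'$ with Perron vector $\boldsymbol\pi$, and $E\in\mathbb C^{n\times2}$ with nonzero columns supported on $\mathcal L$ and $\mathcal H$ respectively, such that*
$$A'E=E\,\frac{\lambda B(\tau)}{1+Ca}.$$

*Proof.* Let $\mathcal U_1=\mathcal L$, and let $\mathcal U_2\subset\mathcal H$ contain $|\mathcal H|/C$ agents. Split each $\mathcal U_t$ into equal cells $\mathcal U_{t,c}$, $c\in\mathbb Z_q$. Set $E_{it}=e^{2\pi\mathrm ic/q}$ for $i\in\mathcal U_{t,c}$, and zero otherwise. Then $\boldsymbol\pi^\top E=0$.

Put $W=B(C)$. Both $\lambda$ and $\lambda\tau/C$ lie in $\mathcal P_q$, so there are probability vectors $\omega_{tt'}$ on $\mathbb Z_q$ with
$$\lambda B(\tau)_{tt'}=W_{tt'}\sum_c\omega_{tt'}(c)e^{2\pi\mathrm ic/q}.$$
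Define
$$S_{ij}=\frac{W_{tt'}\,\omega_{tt'}(c'-c)}{(1+Ca)\,|\mathcal U_{t',c'}|}\qquad(i\in\mathcal U_{t,c},\ j\in\mathcal U_{t',c'}),$$
with all other entries zero. Then $SE=E\lambda B(\tau)/(1+Ca)$.

The row sums of $W$ are $1$ and $1-a+Ca$, so $\mathbf r=\mathbf 1-S\mathbf 1$ is positive. Let $m_t=\boldsymbol\pi(\mathcal U_t)$. Stationarity gives $\boldsymbol\pi(\mathcal L)b=\boldsymbol\pi(\mathcal H)a$, and hence
$$\mathbf m^\top W=\big(m_1,\ (1-a+Ca)m_2\big).$$
For $j\in\mathcal U_{t'}$, it follows that
$$[\boldsymbol\pi^\top S]_j=\pi_j\frac{[\mathbf m^\top W]_{t'}}{(1+Ca)m_{t'}}<\pi_j.$$
Thus $\mathbf g^\top=\boldsymbol\pi^\top-\boldsymbol\pi^\top S$ is positive. It also satisfies $\mathbf g^\top\mathbf 1=\boldsymbol\pi^\top\mathbf r$ and $\mathbf g^\top E=0$. Take $A'=S+\mathbf r\mathbf g^\top/(\boldsymbol\pi^\top\mathbf r)$. ∎

### B. Proof of Theorem 1

Assume $T=T(A)<\infty$. For a complex $2\times2$ matrix $B$, let $M(B,\mathbf h)$ denote formula (1) for two agents carrying the coefficients and curvatures of $\mathcal L$ and $\mathcal H$.

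**Step 1: Bounding $\rho(M(B(\tau),\mathbf h))$.** Let the curvatures be constant on each class. Since the method is label-free, $A'E=EB$ implies
$$M(A',\mathbf h)(E\otimes I)=(E\otimes I)M(B,\mathbf h).$$
As $E$ has full column rank, network independence and Lemma 3 give
$$\rho\left(M\left(\frac{\lambda B(\tau)}{1+Ca},\mathbf h\right)\right)\le1\qquad(\lambda\in\mathcal P_q,\ |\tau|\le C/2).$$
By Lemma 2 with $\varepsilon=Ca$,
$$\rho(M(B(\tau),\mathbf h))\le1/w_0,\qquad1-w_0\le2R(Ca)^{q/(q+2)}.\tag{3}$$

**Step 2: Bounding the response at $w_0$.** Give $\mathcal L$ the objective (2), and give $\mathcal H$ the curvature $h\in\{s,l\}$. Let $\Phi_h(w,\tau)$ be the resulting function for the two-agent system $B(\tau)$. Fix $|w|<w_0$. By (3) and Lemma 1(a), $\Phi_h(w,\cdot)$ is analytic and bounded by one on $|\tau|<C/2$. Schwarz's lemma gives
$$|\Phi_h(w,1)-\Phi_h(w,0)|\le4/C.$$
When $\tau=0$, the register of $\mathcal H$ stays zero, so $\Phi_h(w,0)$ does not depend on $h$. Therefore $\Delta(w)=\Phi_s(w,1)-\Phi_l(w,1)$ satisfies
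$$|\Delta(w)|\le8/C\le D/4\qquad(|w|<w_0).\tag{4}$$

**Step 3: Bounding the response at $1$.** The system $B(1)$ describes the actual run on $A$. By Lemma 1(b), $\Delta$ is analytic and bounded by two on $|w|<1+1/T$. For $t=0$, the minimizer is
$$\frac{\theta(l-s)}{\theta(l+s)+2(1-\theta)h}.$$
This equals $\nu/(2+\nu)$ for $h=s$, and $\nu/(2\kappa-\nu)$ for $h=l$. Since $\varphi'\ge1/2$, we get $\Delta(1)\ge D/2$.

**Step 4.** Cauchy's estimate gives $|\Delta'|\le2T$ on $[0,1]$. By (3), (4), and continuity,
$$D/4\le|\Delta(1)-\Delta(w_0)|\le4RT(Ca)^{q/(q+2)}.\qquad∎$$

### C. Proof of Theorem 2

Let $\mathcal H$ be the $N$ heavier agents, with agent $1$ among them, and let $\mathcal L$ be the rest. We may assume $T=T(\mathbf 1\boldsymbol\pi^\top)\le N$. Put
$$k=\lceil T\log_2(256N^2)\rceil,\qquad d=2kR.$$

**Step 1: A bounded statistic.** Let $1\in\mathcal S\subseteq\mathcal H$ and $|\mathcal S|=j-1$, where $2\le j\le N+1$. Define $A_{\mathcal S}$ to have entries $(N+1)\pi_{i'}/j$ for $i,i'\in\mathcal S\cup\mathcal L$, and to be the identity on the other agents. It is row-stochastic and preserves $\boldsymbol\pi$, and $A_{\mathcal H}=\mathbf 1\boldsymbol\pi^\top$. It is the limit of the positive matrices $(1-\varepsilon)A_{\mathcal S}+\varepsilon\mathbf 1\boldsymbol\pi^\top$, so $\rho(M(A_{\mathcal S},\mathbf h))\le1$.

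Give agent $1$ the objective (2), the rest of $\mathcal H$ the curvature $s$, and $\mathcal L$ the curvature $h\in\{s,l\}$. By Lemma 1(a), the resulting function $\Phi_h(w)=\sum_{m\ge1}\phi_{h,m}w^m$ is bounded by one in the unit disc. Its Fejér means $\sum_{m<r}(1-m/r)\phi_{h,m}$ are therefore bounded by one. Taking twice the mean for $r=2k$ minus the mean for $r=k$, we see that
$$V(\mathcal S)=\sum_{m<2k}\min\{1,2-m/k\}\,(\phi_{s,m}-\phi_{l,m})$$
satisfies $|V(\mathcal S)|\le6$.

**Step 2: Bounding $V(\mathcal H)$ from below.** For $t=0$, the minimizer is
$$\frac{(l-s)/2}{(l+s)/2+(N-1)s+Nh}.$$
Its values at $h=s$ and $h=l$ differ by at least $(1-1/\kappa)^2/(8N)\ge1/(32N)$. On $A_{\mathcal H}$, Lemma 1(b) thus gives $\Phi_s(1)-\Phi_l(1)\ge1/(64N)$. It also gives $|\phi_{h,m}|\le(1+1/T)^{-m}$. Hence
$$V(\mathcal H)\ge\frac1{64N}-2T\,2^{-k/T}\ge\frac1{128N}.\tag{5}$$

**Step 3: Averaging over $\mathcal S$.** Expand (1) in the entries of $A$. The coefficient of $w^m$ in $F$ is a linear combination of products of weights along closed walks from agent $1$, each of length at most $mR$. The coefficients of this combination do not depend on $A$, and depend on $h$ only if the walk visits $\mathcal L$. Closed walks can be concatenated, so the same is true of $\varphi\circ F$. Thus $V$ is a fixed linear combination of such products, over walks of length at most $d$ that visit $\mathcal L$.

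Consider one such walk, with length $e$ and with $v$ distinct agents of $\mathcal H\setminus\{1\}$. It must also enter $\mathcal L$ and re-enter agent $1$, so $e\ge v+2$. Its product under $A_{\mathcal S}$ is a constant times $j^{-e}$ if those $v$ agents lie in $\mathcal S$, and zero otherwise. Its average over all $\mathcal S$ of size $j-1$ containing agent $1$ is a constant times
$$j^{-e}\prod_{r=0}^{v-1}(j-2-r)=j^{-(e-v)}\prod_{r=0}^{v-1}\left(1-\frac{r+2}j\right).$$
Consequently the average of $V(\mathcal S)$ is $j^{-2}\Psi(1/j)$, for one polynomial $\Psi$ of degree at most $d-2$. Steps 1 and 2 give
$$|\Psi(1/j)|\le6j^2\quad(2\le j\le N+1),\qquad\Psi\left(\frac1{N+1}\right)\ge\frac N{128}.\tag{6}$$

**Step 4: Interpolation.** Put $Y=2d^3(1+\ln d)$, and suppose first that $Y\le N+1$. Let $j_r=\lfloor Y/r^2\rfloor\ge2$ for $r=1,\dots,d$. For $m\ne r$,
$$|j_r-j_m|\ge\frac{Y|r^2-m^2|}{r^2m^2}(1-\varepsilon_{rm}),\qquad\varepsilon_{rm}=\frac{r^2m^2}{Y|r^2-m^2|}\le\frac{d^3}{2Y|r-m|}.$$
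Since $\sum_{m\ne r}\varepsilon_{rm}\le1/2$, the nodes $1/j_r$ are distinct. All are at least $1/(N+1)$. At that point, the $r$th Lagrange basis polynomial therefore has modulus at most
$$\prod_{m\ne r}\frac{j_r}{|j_r-j_m|}\le2\prod_{m\ne r}\frac{m^2}{|r^2-m^2|}=\frac{4(d!)^2}{(d-r)!\,(d+r)!}\le4.$$
By (6),
$$\frac N{128}\le24Y^2\sum_{r\ge1}r^{-4}\le26Y^2.$$
The bound $Y^2\ge N/3328$ is also true when $Y>N+1$. Hence $d=\Omega(N^{1/6}/(\ln N)^{1/3})$. Since $d=O(RT\ln N)$, the theorem follows. ∎

## V. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

The function $G_i(\mathbf x)=(f_i(\mathbf x)-\frac s2\|\mathbf x\|^2)/(ns\pi_i)$ is convex with $\beta_i$-Lipschitz gradient. By [16, Theorem 2.1.5],
$$G_i(\mathbf y)\ge G_i(\mathbf x)+\langle\nabla G_i(\mathbf x),\mathbf y-\mathbf x\rangle+\frac{\|\nabla G_i(\mathbf y)-\nabla G_i(\mathbf x)\|^2}{2\beta_i}.\tag{7}$$

**Step 1: Two local inequalities.** Drop the agent index, and mark the next iterate by $+$. Define
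$$\mathbf b=\nabla G(\mathbf x)-\nabla G(\mathbf x^*),\qquad g=G(\mathbf x)-G(\mathbf x^*)-\langle\nabla G(\mathbf x^*),\mathbf x-\mathbf x^*\rangle,$$
$$d=\langle\mathbf b,\mathbf x-\mathbf x^*\rangle-g,\qquad P=\beta g-\tfrac12\|\mathbf b\|^2.$$
By (7), $g,d,P\ge0$. Let $\mathbf e=\mathbf z-\mathbf x^*$ and $\mathbf e'_i=\sum_ja_{ij}\mathbf e_j$. Put $\boldsymbol\delta=\mathbf x^+-\mathbf x$ and $\boldsymbol\Delta=\mathbf b^+-\mathbf b$. The updates read
$$\mathbf e^+=\mathbf e'-\boldsymbol\Delta,\qquad\beta\boldsymbol\delta=\mathbf e'-(\mathbf x^+-\mathbf x^*).$$
Convexity gives $d^+-d\le\langle\boldsymbol\Delta,\mathbf x^+-\mathbf x^*\rangle$, and (7) gives $\beta\langle\boldsymbol\Delta,\boldsymbol\delta\rangle\ge\|\boldsymbol\Delta\|^2$. Therefore
$$\tfrac12\|\mathbf e^+\|^2+d^+\le\tfrac12\|\mathbf e'\|^2+d.\tag{8}$$
Also by (7), $\beta(g^+-g)\le\langle\mathbf b^+,\beta\boldsymbol\delta\rangle-\frac12\|\boldsymbol\Delta\|^2$. Substituting $\beta\boldsymbol\delta=\mathbf e^++\boldsymbol\Delta-(\mathbf x^+-\mathbf x^*)$ gives
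$$P^+-P\le\langle\mathbf b^+,\mathbf e^+\rangle-g^+-d^+.\tag{9}$$

**Step 2: Contraction.** A bar denotes a $\boldsymbol\pi$-weighted average. The updates preserve $\bar{\mathbf w}=\mathbf 0$, and $\sum_i\pi_i\nabla G_i(\mathbf x^*)=-\mathbf x^*$. Hence $\bar{\mathbf b}=-\bar{\mathbf e}$. Put
$$L=\max_i\beta_i=K-1,\qquad\vartheta=\frac{1-\sigma^2}{L+\sigma^2},\qquad X=\|\mathbf e-\mathbf 1\bar{\mathbf e}\|_{\boldsymbol\pi},$$
$$V=\tfrac12\|\bar{\mathbf e}\|^2+\tfrac12\sigma^2X^2+\bar d+\vartheta\bar P.$$
Young's inequality and $\vartheta\le1/L$ give
$$\langle\mathbf b,\mathbf e\rangle_{\boldsymbol\pi}\le-\|\bar{\mathbf e}\|^2+\frac{\|\mathbf b\|_{\boldsymbol\pi}^2}{2L}+\frac L2X^2,\qquad\bar g-\frac{\|\mathbf b\|_{\boldsymbol\pi}^2}{2L}\ge\frac{\bar P}L\ge\vartheta\bar P.$$
Use these at the next iterate, together with (8), (9), and $\|\mathbf e'\|_{\boldsymbol\pi}^2\le\|\bar{\mathbf e}\|^2+\sigma^2X^2$. We obtain
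$$V\ge(\tfrac12+\vartheta)\|\bar{\mathbf e}^+\|^2+\tfrac12(1-\vartheta L)(X^+)^2+(1+\vartheta)(\bar d^++\vartheta\bar P^+).$$
Since $1-\vartheta L=(1+\vartheta)\sigma^2$, this yields $V^+\le V/(1+\vartheta)=\gamma^2V$.

**Step 3: Convergence and stability.** Step 2 gives $\|\mathbf e'_k\|_{\boldsymbol\pi}^2\le2\gamma^{2k}V_0$. Moreover,
$$\mathbf x_i^+-\mathbf x^*=\frac{\beta_i(\mathbf x_i-\mathbf x^*)+\mathbf e'_i}{1+\beta_i},\qquad\mathbf w_i^+=\mathbf x^*+\mathbf e_i'+\nabla G_i(\mathbf x_i),\tag{10}$$
and $\beta_i/(1+\beta_i)\le\gamma^2<\gamma$. Let $\mathcal E_k$ be the distance of $(\mathbf x_k,\mathbf w_k)$ from the fixed point. Then $\mathcal E_k\le c\gamma^k\mathcal E_0$ for every start with $\bar{\mathbf w}=\mathbf 0$, with $c$ independent of the start.

Inequality (8) does not require $\bar{\mathbf w}=\mathbf 0$. With (10), it shows that every trajectory is bounded. The method is therefore network-independent.

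**Step 4: Estimated weights.** We have $[A^k]_{ii}>0$ and $|[A^k]_{ii}-\pi_i|\le\sigma^k$. The substitution preserves $\bar{\mathbf w}=\mathbf 0$ and changes the $k$th update by $O(\sigma^k(1+\mathcal E_k))$. The unperturbed update is globally Lipschitz, so for each fixed $m$ there is a constant $c_m$ with
$$\mathcal E_{k+m}\le(c\gamma^m+c_m\sigma^k)\mathcal E_k+c_m\sigma^k.$$
Choose $m$ with $c\gamma^m<(\gamma+\varepsilon)^m$. Since $\sigma\le\gamma$, we get $\mathcal E_k=O((\gamma+\varepsilon)^k)$. ∎

### B. Proof of Theorem 4

Each $\Gamma_i$ is $\eta$-Lipschitz, with $\eta=(\kappa-1)/(\kappa+1)$; see [16, Theorem 2.1.12]. Let $\widetilde A$ be $A$ with row and column $o$ removed.

**Step 1: The fixed point.** Set every $\mathbf x_i=\mathbf x^*$. Since $\rho(\widetilde A)<1$, the $\mathbf z$-update has a unique fixed point $\mathbf z^*$. Multiplying its equations by $\pi_i$ and summing gives $\pi_o\mathbf z_o^*=\frac1n\sum_i\Gamma_i(\mathbf x^*)=\mathbf x^*$. This is thus a fixed point of the algorithm.

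The errors $X_i=\|\mathbf x_i-\mathbf x^*\|$ and $Z_i=\|\mathbf z_i-\mathbf z_i^*\|$ satisfy, for $i\ne o$,
$$X_i^+\le\sum_ja_{ij}X_j,\qquad Z_i^+\le\sum_{j\ne o}a_{ij}Z_j+\frac{\eta X_i}{n\pi_i},\qquad X_o^+\le\pi_o\sum_{j\ne o}a_{oj}Z_j+\frac{\eta X_o}n.\tag{11}$$

**Step 2: A comparison vector.** Put $t=(1-\eta)/(3H)$ and $\mu=1-t$. It suffices to find a positive vector $(X,Z)$ that the right sides of (11) map to at most $\mu(X,Z)$.

The matrix $W=(I-\widetilde A)^{-1}$ is nonnegative, and its row sums are expected hitting times, so they are at most $H$. Hence
$$G=(\mu I-\widetilde A)^{-1}=(I-tW)^{-1}W$$
is nonnegative. Choose
$$X_o=1,\qquad(X_i)_{i\ne o}=G\,(a_{io})_{i\ne o}=(I-tW)^{-1}\mathbf 1,\qquad Z=G\left(\frac{\eta X_i}{n\pi_i}\right)_{i\ne o}.$$
Then $1\le X_i\le(1-tH)^{-1}$, and the first two right sides of (11) equal $\mu X_i$ and $\mu Z_i$.

The same construction for $\widehat A$ gives
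$$\widehat X_j=\frac{\pi_o}{\pi_j}\sum_{i\ne o}a_{oi}G_{ij}\le\frac1{1-tH}.$$
Since $\eta=1-3tH\le(1-tH)^3$ and $H\ge1$, the last right side of (11) is
$$\frac\eta n\Big(1+\sum_{j\ne o}\widehat X_jX_j\Big)\le\frac\eta{(1-tH)^2}\le1-tH\le\mu.$$
This proves convergence at rate $\mu$ from every state, and hence network independence.

**Step 3: Bounding $H$.** For either chain, $|[A^k]_{io}-\pi_o|\le\sigma^k\sqrt{\pi_o/\pi_i}$. Take $k=\lceil\ln(2/\pi_{\min})/(1-\sigma)\rceil$. Every block of $k$ steps then ends at $o$ with probability at least $\pi_o/2\ge1/(2n)$, so $H\le2nk$. For $A=\mathbf 1\boldsymbol\pi^\top$, we have $H=1/\pi_o\le n$. ∎

## VI. Examples

Both examples take $\kappa=2$.

**One-step mixing.** Let $A=\mathbf 1\boldsymbol\pi^\top$. The label-free iteration
$$x_{k+1,i}=\sum_ja_{ij}\frac{\Gamma_j(x_{k,j})}{n\pi_j}$$
is centralized gradient descent on this matrix, so $T\le3/2$ for every $\boldsymbol\pi$. It is not network-independent in general. Algorithm 2, with a heaviest agent as leader, is network-independent and has $T\le9n/2$. In contrast, fix $n=4800$ and let $\pi_{\min}\to0$ in Corollary 1 with $q=3$. Every label-free, network-independent stationary linear method then has $RT=\Omega(\pi_{\min}^{-3/5})$.

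**Local-degree weights.** Take a clique $\mathcal H$ of $m$ agents, and attach one pendant agent to each by a two-way link. Let every agent weight itself and its neighbors equally. Then $a=1/(m+1)$ and $b=1/2$.

The chain is reversible. Its eigenvalues other than $1$ are $\frac12-a$ and the roots of $2\lambda^2-\lambda-a=0$, so $\sigma\to1/2$. Take $q\ge2\log_2(m+1)$ with $800q$ dividing $m$. Theorem 1 gives $RT=\Omega(n)$ for the methods it covers, and Theorem 3 gives $T=O(n)$. The penalty therefore also occurs for a standard weight rule with a constant spectral gap.

## VII. Conclusions

Dividing by the Perron vector corrects the limit of a row-stochastic method, but it does not remove the effect of imbalance on speed. For label-free, network-independent stationary linear methods with $\kappa\ge2$, the optimal worst-case cost on suitably large networks is $\Theta(K/(1-\sigma))$ rounds per digit. Identifiers can do more than reveal $\boldsymbol\pi$: on one-step-mixing matrices with $\kappa=2$, they bring the worst-case cost to between $n^{1/6-o(1)}$ and $O(n)$. The exact exponent remains open. The lower bounds do not cover methods that vary their coefficients over time, adapt them to the weights, or redesign the weights.
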